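# LABO: LAzy Bilevel Optimization beyond the Information-Gain Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In bilevel Bayesian optimization, a leader maximizes a blackbox function over the optimal responses of a follower whose objective is also a blackbox. For Matérn-$\nu$ priors in $d$ variables, the guarantee of BILBO (Chew et al., 2025) gives the regret exponent $(\nu+d)/(2\nu+d)$. We present LAzy Bilevel Optimization (LABO), which lowers this exponent for every $\nu$ and $d$ under the same query protocol. On arbitrary domains with upper-level constraints, $d$ is replaced by at most $d/2$. The regret is $O(T^{1/2+\eta})$, for any $\eta>0$, if $\nu\le1$, or if $\nu\ge4$ and there are no blackbox constraints. These bounds are uniform over domains, and in that sense the exponent $1/2$ is optimal. Without blackbox constraints, the same rate holds for every $\nu$ whenever the follower's response at the solution is an interior point.

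## 1. Introduction

Pricing, process design and hyperparameter selection all require a decision that anticipates the solution of a second optimization problem. When both objectives are expensive and noisy, it is natural to model them with Gaussian processes (GPs) and learn the two levels together.

BILBO does this on a finite domain $\mathcal D$. Its main theorem (Chew et al., 2025, Theorem 4.9) bounds the cumulative regret by $O(\sqrt{T\gamma_T\log(|\mathcal D|T)})$, where $\gamma_T$ is the maximum information gain. For Matérn kernels, the domain-independent estimate of $\gamma_T$ (Vakili et al., 2021) gives the exponent $(\nu+d)/(2\nu+d)$, which approaches one as $d$ grows.

Sharper single-level bounds use the concentration of queries near a nondegenerate maximizer. Two obstacles prevent this argument at two levels. A small error by the follower can give the leader a much larger apparent gain, so many points look optimal. Also, refuting such a point may require learning a distant competing response.

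**Contributions.** We prove a regret bound of order $T^{(\nu+\kappa)/(2\nu+\kappa)+\eta}$ with $\kappa\le d/2$, and with $\kappa=0$ in the cases listed in the abstract. It has two components:

- A covering bound for the points that remain plausible at a given accuracy. It assumes no convexity or nondegeneracy of the lower level.
- A search that learns a competing response only when a candidate requires it. We show that this costs little more than learning the candidates.

For example, take $\nu=5/2$ and $d=5$, as in BILBO's SMD experiments. The exponent falls from $3/4$ to $2/3$ with upper-level constraints, to $7/11$ without them, and to $1/2$ when the response is also interior.

We exclude unknown lower-level constraints. Proposition 4.9 shows that with such constraints no algorithm satisfies the bound stated for BILBO. Notation is collected in Appendix A.

## 2. Related Work

**Bilevel Bayesian optimization.** Chew et al. (2025) is the closest work. We take from it the regret, the query protocol and the idea of trusted sets. Kanayama et al. (2025) propose an information-theoretic criterion. Fu et al. (2024) and Baumann et al. (2026) assume a numerical solver for the lower level. We know of no earlier bound below the information-gain rate when both levels are blackboxes.

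**Single-level Bayesian optimization.** Scarlett (2018) obtained nearly tight $\sqrt T$ bounds in one dimension. Iwazaki (2025) proved $\tilde O(\sqrt T)$ regret for GP-UCB under sufficiently smooth priors, and Takeno and Iwazaki (2026) extended this to $\nu>2$. These results use quadratic growth at the maximizer.

**Origins of the techniques.** Counting near-optimal cells follows Bubeck et al. (2011). Our estimates combine local polynomials (Shekhar and Javidi, 2022), barycentric spanners (Awerbuch and Kleinberg, 2008) and a determinant potential (Abbasi-Yadkori et al., 2011). The search is a form of constraint generation (Blankenship and Falk, 1976). The perturbation arguments descend from winner-gap bounds (Beier and Vöcking, 2006; Röglin and Teng, 2009) and minimal sensitive blocks (Nisan, 1991). Rotating a Gaussian pair is a device of Maurey and Pisier (Pisier, 1986).

## 3. Preliminaries

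**Bilevel optimization.** Let $\mathcal D=\mathcal X\times\mathcal Z$ be a nonempty compact subset of $[0,1]^d$ or of the unit $d$-torus. Finite sets are allowed. Write $a=(x,z)$. The upper- and lower-level objectives are $F$ and $f$, and $C_1,\dots,C_m$ are upper-level constraints. Define
$$g(x,z)=\max_{z'\in\mathcal Z}f(x,z')-f(x,z),\qquad G=\{a\in\mathcal D:g(a)=0\},$$
$$V(K)=\max\{F(a):a\in K,\ C_1(a),\dots,C_m(a)\ge0\},$$
with $\max\emptyset=-\infty$. The bilevel value is $F^*=V(G)$. If the problem is feasible, it is attained at some $a^*=(x^*,z^*)$.

**Gaussian process.** The $m+2$ functions are independent centered Matérn GPs with common smoothness $\nu>0$, periodized in the torus case. Their variances and length scales may differ. Put $n=\lceil\nu\rceil-1$.

**Regrets.** In round $t$ the learner plays $a_t=(x_t,z_t)$ and incurs $r(a_t)$, where
$$r(a)=\max\{F^*-F(a),\ g(a),\ -C_1(a),\dots,-C_m(a)\},\qquad R_T=\sum_{t\le T}r(a_t).$$
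It observes one function with independent $\mathcal N(0,\sigma^2)$ noise. This is either $F$ or a constraint at $a_t$, or $f$ at a chosen point $(x_t,z_t')$. The last option is BILBO's conditional reassignment; BILBO's proof likewise bounds the regret of the point selected before reassignment.

**Definition 3.1 (Cases).** We consider three cases, each with its own exponent $\kappa$.

| Case | Condition | $\kappa$ |
|---|---|---|
| (a) | any $m$, feasible problem | $d\,\big(1-\frac{\min(\nu,1)}{\min(\nu,2)}\big)$ |
| (b) | $m=0$ | $d\max(1-\nu/4,\,0)$ |
| (c) | $m=0$, $z^*\in\operatorname{int}\mathcal Z$ | $0$ |

For $m=0$, the solution is almost surely unique (Lemma C.2). Interiority is automatic when $\mathcal Z$ is a full torus.

**Conventions.** Estimates are for sufficiently small values of a scale $h$ or $\rho$. The symbol $\tilde O$ hides powers of its logarithm. A probability is *negligible* if it is $O(h^A)$ for every $A$. A statement holds *with high probability* (w.h.p.) if it fails with probability $O(h^c)$ for some $c>0$. Implicit constants do not depend on $\mathcal D$. We write $N_h(K)$ for the number of $h$-balls needed to cover $K$.

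## 4. Lazy bilevel optimization

LABO has one integer parameter $L\ge4$. It runs in epochs indexed by $\rho=1/2,1/4,\dots$, each with fresh data. We first define the estimates and trusted sets that exhaustive sampling would produce. Algorithm 1 then evaluates only the parts it needs.

### 4.1 Local estimates

Set
$$h_j=\rho^j,\quad \theta_j=\rho^{\nu(j-1/2)},\quad n_j=\lceil h_j^{-2\nu}\rceil,\quad j^-=\max(0,2j-L-2),\quad \ell=\log(1/\rho).$$
A *level-$j$ cell* is a half-open dyadic cube of side $h_j$ that meets $\mathcal D$. It is the product of an $x$-cell and a $z$-cell. Form nets $\mathcal X_0\subset\mathcal X$ and $\mathcal Z_0\subset\mathcal Z$ by taking one point from each cell of level $\lceil\nu L/(\nu-n)\rceil$.

An *item* is a pair $i=(v,a)$ with $a\in\mathcal X_0\times\mathcal Z_0$ and target value $v\in h_L^\nu\mathbb Z\cap[-3\ell,3\ell]$. Items are ordered by decreasing $v$, with ties broken in a fixed way. Let $A_0$ be the set of all items. Definitions 4.1 and 4.3 are applied successively for $j=1,\dots,L$.

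**Definition 4.1 (Nodes, entries and estimates).** For a level-$j$ cell, let $\phi(a)$ list the monomials of degree at most $n$ in its rescaled coordinates. An item is *spanned* by points $a_1,\dots,a_k$ if
$$\Big|\phi(a)-\sum_p w_p\phi(a_p)\Big|\le h_L^\nu\quad\text{for some }w\in[-1,1]^k.$$
Scan, in order, the items of $A_{j^-}$ lying in the cell. An item becomes a *node* if the earlier nodes do not span it. Each $x$-cell has its own node list, defined in the same way using monomials in $x$.

An *entry* is an average of $n_j$ observations taken while playing the point of a node. Estimates for an item use the nodes up to and including that item, with weights $w$ chosen by a fixed rule.

- The estimates $\hat F_j(a)$ and $\hat C_{k,j}(a)$ are the $w$-weighted sums of the entries at the nodes of the cell.
- In each $z$-cell $Q$, fix $O(1)$ points $z_s\in\mathcal Z\cap Q$ and polynomials $\pi_s$ of degree at most $n$. We require that, on $\mathcal Z\cap Q$, $|\pi_s|\le2$ and $P=\sum_sP(z_s)\pi_s$ for all $P$ of degree at most $n$. For $z'\in\mathcal Z\cap Q$, set
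$$\hat f_j(x,z')=\sum_{s,p}\pi_s(z')\,w_p\,\bar y(x_p,z_s),$$
where the $x_p$ are the nodes of the $x$-cell and $\bar y$ denotes entries of $f$.

For the analysis, draw in advance the noise of every possible entry. There are polynomially many. Let $\mathcal E$ be the event that all functions have norm $\|\cdot\|_*\le\ell$ (Appendix B) and that every level-$j$ noise has magnitude at most $\ell h_j^\nu$. Its complement is negligible.

**Lemma 4.2.** *Every node list has length $O(\ell)$. On $\mathcal E$, the level-$j$ estimates for a spanned item have error $\tilde O(h_j^\nu)=o(\theta_j)$. If $\nu>1$ and the $z$-cell lies in $\mathcal Z$, then $\nabla_z\hat f_j$ has error $o(\theta_j/h_j)$ there.*

The proof is in Appendix C.1.

### 4.2 Trusted sets

**Definition 4.3 (Trusted sets).** The set $A_j$ consists of the items $i=(v,a)\in A_{j-1}$ that pass three tests:

- **(T1)** $\hat F_j(a)\ge v-\theta_j$, and $\hat C_{k,j}(a)\ge-\theta_j$ for all $k$.
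- **(T2)** $\hat f_j(x,z')-\hat f_j(a)\le\theta_j$ for all $z'\in\mathcal Z_0$.
- **(T3)** If $\nu>1$ and the closure of the $z$-cell of $a$ lies in $\operatorname{int}\mathcal Z$, then $|\nabla_z\hat f_j(a)|\le\theta_j/h_j$.

The *competitors* of an item are $Z_0(i)=\mathcal Z_0$ and
$$Z_j(i)=\{z'\in Z_{j-1}(i):\hat f_j(x,z')\ge\hat f_j(a)-\theta_j\}.$$

**Lemma 4.4.** *On $\mathcal E$, every $i\in A_j$ satisfies $g(a)\le2\theta_j$ and*
$$\{z'\in\mathcal Z_0:f(x,z')\ge f(a)\}\subset Z_j(i)\subset\{z':g(x,z')\le4\theta_j\}.$$
*If the problem is feasible, $A_L$ contains an item $i^*$ with $v\ge F^*-h_L^\nu$. Every item of $A_j$ no later than $i^*$ has $r(a)\le2\theta_j$.*

The proof is in Appendix C.2. The next set is a noiseless counterpart of the trusted sets.

**Definition 4.5 (Plausible points).** Let $K_h$ be the compact set of $a\in\mathcal D$ such that $g(a)\le h^\nu$ and, if $\nu>1$ and $\operatorname{dist}(z,\mathcal Z^c)>h$, also $|\nabla_zf(a)|\le h^{\nu-1}$. Put
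$$\mathcal P_h=\{a\in K_h:r(a)\le h^\nu\}.$$

In case (c), the next two lemmas are asserted on an event $\Omega_B$ defined in Appendix C.3, with constants depending on $B$. As $B\to\infty$, this event increases to $\{z^*\in\operatorname{int}\mathcal Z\}$, up to a null set.

**Lemma 4.6.** *In each case of Definition 3.1 and for every $\eta>0$, w.h.p. $N_h(\mathcal P_h)\le h^{-\kappa-\eta}$.*

The proof is in Appendix C.3.

### 4.3 Query selection

Lemma 4.6 does not count competitors, which may be poor for the leader. LABO therefore tries the cells it has already opened before it opens others.

> **Algorithm 1: LABO**
>
> Start with an arbitrary *incumbent* point. In each epoch, close all cells and call Test$(L,i)$ on the items in order. At the first *yes*, make that item's point the incumbent and end the epoch. The epoch also ends if the items run out.
>
> An entry is bought when it is first read. Before each purchase, play the incumbent for $n_L$ rounds and discard those observations.
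>
> **Test$(j,i)$** returns *yes* if $j=0$. Otherwise:
>
> 1. If the level-$j$ cell of $a$ is open, extend the node lists of that cell and of its $x$-cell up to $i$, calling Test$(j^-,\cdot)$ on unspanned items only. Then return *no* if $i$ is still unspanned, fails (T1) or (T3), or fails (T2) at some $(x,z')$ in an open cell.
> 2. If Test$(j-1,i)$ returns *no*, return *no*.
> 3. Open all level-$j$ cells within distance $h_{j-3}$ of $\{x\}\times Z_{j-1}(i)$. Repeat Step 1. If it does not reject, return *yes* together with $Z_j(i)$.

On $\mathcal E$, Test$(j,i)$ returns *yes* exactly when $i\in A_j$ (Appendix C.2).

**Lemma 4.7.** *There is a constant $c_1$, independent of $L$, such that in each case w.h.p. an epoch buys at most $\rho^{-c_1\log L}h_L^{-\kappa}$ entries.*

The proof is in Appendix C.4.

### 4.4 Regret bound

**Theorem 4.8.** *For every $\eta>0$ there is an $L$ with the following property. For each case of Definition 3.1 and each $\delta\in(0,1)$, there is a constant $C$ such that, with probability at least $1-\delta$, if the condition of the case holds then Algorithm 1 satisfies*
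$$R_T\le C\,T^{\frac{\nu+\kappa}{2\nu+\kappa}+\eta},\qquad r(\hat a_T)\le C\,T^{-\frac{\nu}{2\nu+\kappa}+\eta}\qquad\text{for all }T\ge1.$$
*Here $\hat a_T$ is the incumbent at time $T$. In cases (a) and (b), $C$ does not depend on $\mathcal X$ or $\mathcal Z$.*

The proof is in Appendix C.5. The algorithm does not need to know $T$, $\delta$ or which case applies.

**Proposition 4.9.** *For all large $T$ and every algorithm:*

1. *There is a two-point domain with $m=0$ on which $\Pr(R_T\ge\sigma\sqrt T/4)\ge1/20$.*
2. *If the follower has one unknown GP constraint, then on a fixed two-point domain $\Pr(R_T\ge T/2)\ge c/\sqrt T$.*

The proof is in Appendix C.6. Part 1 shows that the exponent is optimal in cases (a) and (b) whenever $\kappa=0$.

Part 2 contradicts the $O(\sqrt T\log T)$ bound that BILBO's theorem would give at $\delta=c/(2\sqrt T)$. The gap is in Lemma C.2 of that paper, which compares $z^*$ with an estimated response that may be infeasible. This issue does not arise with upper-level constraints alone.

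## 5. Future Work

We have not obtained the exponent $1/2$ with upper-level constraints when $\nu>1$, or for arbitrary $\mathcal Z$ when $1<\nu<4$. We prove no lower bound specific to case (c). The correct rate with lower-level constraints is also open.

Unlike BILBO's bound, Theorem 4.8 is specific to Matérn priors. Its constant is polynomial in $1/\delta$ in cases (a) and (b), and is not quantified in case (c). LABO enumerates a very fine net, and we make no claim about its practical performance.

## 6. Conclusion

Under Matérn priors, bilevel optimization does not require learning either objective over the whole domain. Few candidates stay plausible, and few competing responses are needed to refute them. This lowers the information-gain exponent for every smoothness and dimension, and in broad cases removes its dependence on dimension.

## A. Table of Notations

| Symbol | Meaning |
|---|---|
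| $G$, $F^*$ | Follower-optimal points and bilevel value |
| $K^{[s]}$ | $\{a\in K:F(a)\ge V(K)-s,\ C_k(a)\ge-s\text{ for all }k\}$ |
| $\Delta_h$ | $V(K_h)-F^*$ |
| $\Lambda_r$ | Lattice of spacing $1/\lceil\sqrt d/r\rceil$ in the cube or torus; every point is within $r/2$ of it |
| $b_{q,r}$ | $b((\cdot-q)/r)$ for a fixed smooth $b$ with $\mathbf 1_{B(0,1)}\le b\le\mathbf 1_{B(0,2)}$ |
| $\xi$ | An arbitrarily small positive constant |

## B. More preliminaries details

The Matérn spectral density is comparable to $(1+|\omega|^2)^{-\nu-d/2}$. We use two standard consequences.

**Regularity.** Let $\|\varphi\|_*$ be the $C^n$ norm plus the seminorm of the $n$th derivatives for the modulus $r^{\nu-n}\log(e+1/r)$, taken on $[-1,2]^d$ or the torus. By Dudley's bound and Borell's inequality (Adler and Taylor, 2007), this norm has a Gaussian tail for a Matérn GP. We may therefore assume, outside a negligible event, that it is at most $\log(1/h)$ for all our functions. For $r\ge h^{O(1)}$, degree-$n$ Taylor expansions at distance $O(r)$ then have error $\tilde O(r^\nu)$. If $\nu>1$, their gradients have error $\tilde O(r^{\nu-1})$.

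**Shifts.** The Cameron–Martin space $\mathcal H$ is the Sobolev space of order $\nu+d/2$. A fixed smooth bump rescaled to width $r$ thus has norm $O(r^{-\nu})$. Functions with uniformly bounded derivatives of each order have norm $O(1)$ on the domain.

**Lemma B.1 (Switching).** *Take a Gaussian measure and polynomially many deterministic shifts $\psi_\alpha$ of Cameron–Martin norm $O(h^c)$, $c>0$. If $U_\alpha+\psi_\alpha\subset U'_\alpha$, then*
$$\sum_\alpha\Pr(U_\alpha)\le2\,\mathbb E\sum_\alpha\mathbf 1_{U'_\alpha}+\text{a negligible term}.$$

*Proof.* For a shift of norm $\tau$, the Cameron–Martin formula shows that the log-likelihood ratio is $\mathcal N(\tau^2/2,\tau^2)$ under the shifted law. It exceeds $\log2$ with negligible probability. So the shifted probability of $U'_\alpha$, which is at least $\Pr(U_\alpha)$, is at most $2\Pr(U'_\alpha)$ plus a negligible term. Sum over $\alpha$. ∎

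## C. Proofs

### C.1 Proof of Lemma 4.2

Let $W=h_L^{2\nu}I+\sum_p\phi_p\phi_p^\top$, summed over the current nodes. Put $w_p=\phi_p^\top W^{-1}\phi$ and $e=\phi-\sum_pw_p\phi_p$. Then
$$|w|^2+h_L^{-2\nu}|e|^2=\phi^\top W^{-1}\phi.$$
An unspanned item therefore has $\phi^\top W^{-1}\phi>1$, so adding it at least doubles $\det W$. After $k$ nodes, $2^k\le(1+O(k)h_L^{-2\nu})^{\dim\phi}$, which gives $k=O(\ell)$.

The points $z_s$ exist by Cramer's rule. Take a basis of the polynomials restricted to $\mathcal Z\cap Q$, and choose points whose evaluation determinant is at least half its supremum in absolute value.

On a cell, each function is within $\tilde O(h_j^\nu)$ of a polynomial with rescaled coefficients $\tilde O(1)$. The estimates reproduce that polynomial up to $\tilde O(h_L^\nu)$, and their weights have absolute sum $O(\ell)$. This gives the error bound. The gradient bound follows by applying Markov's polynomial inequality on the $z$-cell to $\hat f_j(x,\cdot)$ minus the Taylor polynomial. ∎

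### C.2 Proof of Lemma 4.4

Each function, and $\nabla f$ if $\nu>1$, changes by $\tilde O(h_L^\nu)$ between a point and its net representative. The claims about $g$ and $Z_j$ now follow from Lemma 4.2 and (T2). For $j=0$ they follow from $\ell=o(\theta_0)$.

Let $i^*$ consist of the representative of $a^*$ and the largest grid value $v\le F^*$. It passes (T1) and (T2) at every level. Whenever (T3) applies, $z^*$ is interior and $\nabla_zf(a^*)=0$, so it passes (T3) too. Earlier items have $v\ge F^*-h_L^\nu$, and (T1) completes the regret bound. ∎

**Correctness of Test.** We use induction on $j$. The node lists agree with Definition 4.1 by the induction hypothesis. An item left unspanned is outside $A_{j^-}\supset A_j$, so every rejection is correct. A point violating (T2) has $f(x,z')>f(a)$ and hence lies in $Z_{j-1}(i)$. Step 3 opens its cell, so every acceptance is correct.

All arguments in C.1 and C.2 remain valid if the bounds on the norms and entry errors in $\mathcal E$ are doubled.

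### C.3 Proof of Lemma 4.6

In the next two lemmas, $K\subset\mathcal D$ is a nonempty compact set determined by $f$, and we condition on $f$.

**Lemma C.1.** *If $h\le R\le h^c$ and $0<s\le h^\xi R^{\min(\nu,2)}$, then $\mathbb E N_R(K^{[s]})=O(1)$.*

*Proof.* For $q\in\Lambda_R$, let $\psi_q=2s\,b_{q,R}$ if $\nu\le2$, and $\psi_q=s(4-D_q/R^2)$ otherwise. Here $D_q$ is a translate of a fixed smooth function, equal to $|a-q|^2$ on $B(q,1/4)$ and at least $1/16$ elsewhere. In both cases $\|\psi_q\|_{\mathcal H}=O(h^\xi)$, $\psi_q>s$ on $B(q,R)$, and $\psi_q\le0$ outside $B(q,2R)$.

Suppose $K^{[s]}$ meets $B(q,R)$, and add $\psi_q$ to $F$ and to every constraint. Some point of $K\cap B(q,R)$ becomes feasible with value above the old $V(K)$. No point outside $B(q,2R)$ does. Thus the new problem is feasible and all its optimizers lie in $B(q,2R)$. A given instance has this property for only $O(1)$ values of $q$. Apply Lemma B.1. ∎

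**Lemma C.2.** *If $m=0$ and $R\le1$, then $\Pr(\operatorname{diam}K^{[s]}>R)=O(s/R^2)$. In particular, $a^*$ is almost surely unique.*

*Proof.* We may assume $s\le R^2$. Two points at distance greater than $R$ differ by at least $cR$ in some coordinate function $\iota$. On the torus, use sines and cosines of the coordinates.

Put $\Psi(p)=\max_K(F+p\iota)$ and take $p=3s/(cR)$. The quantity $\Psi(p)+\Psi(-p)-2\Psi(0)$ is nonnegative, and it is at least $s$ if both points are in $K^{[s]}$. By the Cameron–Martin formula, its expectation is
$$2\,\mathbb E\big[\Psi(0)\big(e^{-p^2\tau^2/2}\cosh(pY)-1\big)\big],$$
where $\tau=\|\iota\|_{\mathcal H}$ and $Y\sim\mathcal N(0,\tau^2)$. By Cauchy–Schwarz this is $O(p^2)$. Markov's inequality and a union bound over $\iota$ finish the proof. ∎

**Lemma C.3 (Rotation).** *If $m=0$, then $\mathbb E[V(\{g\le t^2\})-F^*]=O(t)$ as $t\to0$.*

*Proof.* Write $F=S_F^{1/2}W_1$ and $f=S_f^{1/2}W_2$, where the spectral densities act as Fourier multipliers on independent white noises. The multiplier $M=(S_F/S_f)^{1/2}$ is bounded. The fields
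$$W_1'=\sqrt{1-t^2M^2}\,W_1-tMW_2,\qquad W_2'=\sqrt{1-t^2M^2}\,W_2+tMW_1$$
are again independent white noises. They give a pair $(F',f')$ with the law of $(F,f)$, satisfying
$$f'=f+tF+t^2e_1,\qquad F'=F+te_2.$$
The stationary Gaussian fields $e_1,e_2$ have spectral densities $O(S_f)$, so $\mathbb E\|e_k\|_\infty=O(1)$ on the domain by Dudley's bound.

Let $g(x,z)\le t^2$, and let $z'$ maximize $f'(x,\cdot)$. The inequality $f'(x,z')\ge f'(x,z)$ gives $F(x,z')\ge F(x,z)-t(1+2\|e_1\|_\infty)$. The bilevel value of $(F',f')$ is therefore at least
$$V(\{g\le t^2\})-t(1+2\|e_1\|_\infty+\|e_2\|_\infty).$$
This value has the same expectation as $F^*$. ∎

**Main proof of Lemma 4.6.**

*Case (b).* When $m=0$, we have $\mathcal P_h=K_h^{[\Delta_h+h^\nu]}$. By Lemma C.2, for each fixed $2\xi<\alpha\le\nu$, w.h.p.
$$\Delta_h\le h^\alpha\ \Longrightarrow\ \operatorname{diam}\mathcal P_h\le h^{\alpha/2-\xi}.\tag{1}$$
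Lemma C.3 gives $\Delta_h\le h^{\nu/2-\xi}$ w.h.p. Hence $\operatorname{diam}\mathcal P_h\le h^{\nu/4-2\xi}$ w.h.p., which proves case (b).

*A transfer principle.* Let $\psi\ge0$ be supported in $B(q,2H)$. Outside this ball, every follower-optimal point of $f+\psi$ is follower-optimal for $f$. Consequently,
$$\text{if the bilevel value increases, all new optimizers lie in }B(q,2H).\tag{2}$$

Put $H=h^{1-\xi}$. For $q\in\Lambda_h$, let $\psi_q$ be such a function, possibly depending on $F$, whose norm is at most a positive power of $h$. Suppose that for some $0<p\le\min(\nu,2)$ the following holds w.h.p.:

> **(P)** Each $a\in\mathcal P_h$ has a $q\in\Lambda_h$ within distance $2h$ such that $f+\psi_q$ has a follower-optimal point $a'\in B(q,2H)$ at which $F$ and every constraint are smaller than at $a$ by at most $\tilde O(H^p)$.

Put $s=h^{-\xi}H^p$. In the shifted instance, $G^{[s]}$ meets $B(q,2H)$. Indeed, it contains $a'$ if the value did not increase, and otherwise (2) applies.

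Now use Lemma B.1, conditionally on $F$ and the constraints, followed by Lemma C.1 with $R=(h^{-\xi}s)^{1/\min(\nu,2)}\ge H$. The expected number of $q$ for which the shifted $G^{[s]}$ meets $B(q,2H)$ is $O((R/h)^d)$. By Markov's inequality, w.h.p.
$$N_h(\mathcal P_h)\le h^{-d(1-p/\min(\nu,2))-O(\xi)}.\tag{3}$$

*Case (a).* Take $\psi_q=2h^\nu b_{q,H}$, with $q$ nearest to $a$. Since $g(a)\le h^\nu$, every new optimal response at $x$ lies in the support. Thus (P) holds with $p=\min(\nu,1)$, and (3) proves case (a).

*Case (c).* Let $\Omega_B$ be the event that $\operatorname{dist}(z^*,\mathcal Z^c)\ge1/B$ and, if $\nu>3$, that
$$\nabla_zF(a^*)=\nabla_z^2f(a^*)\,w_0\quad\text{for some }|w_0|\le B.\tag{4}$$

Almost surely, if $z^*$ is interior and $\nu>3$, then (4) holds for some $B$. Otherwise there is a null vector $e$ of the Hessian with $\langle\nabla_zF(a^*),e\rangle>0$. Since $g(x^*,z^*+re)=O(r^3)$, this forces $(V(\{g\le t^2\})-F^*)/t\to\infty$. Lemma C.3 and Fatou's lemma show that this has probability zero.

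We work on $\Omega_B$. Since $a^*\in\mathcal P_h$, the diameter bound from case (b) shows that w.h.p. all of $\mathcal P_h$ has $\operatorname{dist}(z,\mathcal Z^c)\ge1/(2B)$. In particular, $|\nabla_zf|\le h^{\nu-1}$ on $\mathcal P_h$ if $\nu>1$. Case (a) covers $\nu\le1$, and three ranges remain.

*Range $1<\nu\le2$.* Let $q$ be nearest to $a$. Let $e$ be a unit vector along $\nabla_zF(q)$, arbitrary if that gradient vanishes. Set $t=h^\nu(H/h)^{(\nu+1)/2}$ and
$$\psi_q(x,z)=t\,b_{q,H}(x,z)\big(2+\langle e,z-q_z\rangle/H\big).$$
Its norm is $O((h/H)^{(\nu-1)/2})$.

Moving from $z$ to $z+he$ lowers $f$ by $\tilde O(h^\nu)$. It raises $\psi_q$ by $th/H$, which is polynomially larger. Since $g(a)\le h^\nu$, a new optimal response $a'=(x,z')$ has $\psi_q(a')>\psi_q(a)$. It follows that $a'\in B(q,2H)$ and $\langle e,z'-z\rangle>0$. Taylor expansion at $q$ gives $F(a')\ge F(a)-\tilde O(H^\nu)$. This is (P) with $p=\nu$.

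*Range $2<\nu\le3$.* Set $\lambda=(hH)^{(\nu-2)/2}$ and
$$\psi_q(x,z)=\lambda\,b_{q,H}(x,z)\big(4H^2-|z-q_z|^2\big).$$
Its norm is $O((h/H)^{(\nu-2)/2})$, and $\lambda$ is polynomially larger than $h^{\nu-2}$.

For unit vectors $e$ we have $f(x,z\pm he)\le f(a)+h^\nu$, so $\nabla_z^2f(a)\preceq\tilde O(h^{\nu-2})I$. Hence $Q=2\lambda I-\nabla_z^2f(a)$ is positive definite. Put $w=Q^{-1}\nabla_zF(a)$, and choose $q$ within $2h$ of $a$ with $\langle w,q_z-z\rangle\ge h|w|/2$.

A new optimal response $a'=(x,z+u)$ has $\psi_q(a')\ge\psi_q(a)-h^\nu$. This forces $|z+u-q_z|\le3h$, and so $|u|\le5h$. Its first-order condition reads
$$Qu=2\lambda(q_z-z)+\tilde O(h^{\nu-1}).$$
Therefore
$$\langle\nabla_zF(a),u\rangle=\langle w,Qu\rangle\ge|w|\big(\lambda h-\tilde O(h^{\nu-1})\big)\ge0.$$
Thus $F(a')\ge F(a)-\tilde O(h^2)$, which is (P) with $p=2$.

*Range $\nu>3$.* Call $\alpha\in[1,2)$ *admissible* if $\Delta_h\le h^\alpha$ w.h.p. on $\Omega_B$. By Lemma C.3, $\alpha=1$ is admissible. By (1), it suffices to show that every $\alpha<2$ is.

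Given an admissible $\alpha$, redefine
$$\beta=\tfrac12+\tfrac\alpha4,\qquad H=h^\beta,\qquad J=\lfloor h^\xi(H/h)^\nu\rfloor,\qquad D=h^{-\xi}H^\alpha/J.$$
For $q\in\Lambda_H$, let $\psi_q=2h^\nu b_{q,H}$, and let $v_q(k)$ be the bilevel value with $f+k\psi_q$. Define
$$U_q=\{D\le v_q(k)-v_q(0)\le H^\alpha\ \text{ for }k=1,\dots,J\}.$$

We first show that w.h.p. no $U_q$ occurs. Fix $F$ and a function $f'$. Suppose $f'-k\psi_q\in U_q$ for $k=k_1>\dots>k_N$ in $\{1,\dots,J\}$. Along $f'-k_1\psi_q,\dots,f'-k_N\psi_q,f'$, the value rises by at least $D$ at each step and by at most $H^\alpha$ in total. Hence $N\le H^\alpha/D$. By (2), only $O(1)$ values of $q$ have $N>0$. The shifts $k\psi_q$ have norm $O(h^\xi)$, so Lemma B.1, applied to the pairs $(q,k)$, gives
$$\sum_q\Pr(U_q)=O\big(H^\alpha/(DJ)\big)=O(h^\xi).$$

Also w.h.p., $\Delta_H\le H^\alpha$ and $\operatorname{diam}\mathcal P_h\le h^{\alpha/2-\xi}$. Let $a$ maximize $F$ on $K_h$, and let $q$ be nearest to it. For $k\le J$, the follower-optimal points of $f+k\psi_q$ lie in $K_H$, so $v_q(k)\le F^*+H^\alpha$. Since $U_q$ fails, $v_q(k)<F^*+D$ for some $k\ge1$. For that $k$, an optimal response $a'=(x,z')$ lies in $B(q,2H)\cap K_H$ and has $F(a')<F^*+D$.

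Consider $\mathcal L=F-\langle w_0,\nabla_zf\rangle$. Its $C^2$ norm is $\tilde O(1)$, and $\nabla_z\mathcal L(a^*)=0$ by (4). The points $a$ and $a'$ share their $x$-coordinate and lie within $O(h^{\alpha/2-\xi})$ of $a^*$. At both, $|F-\mathcal L|\le BH^{\nu-1}\le BH^2$. Thus $F(a)-F(a')=\tilde O(h^{\alpha/2-\xi}H)$, and
$$\Delta_h\le D+\tilde O(h^{\alpha/2+\beta-\xi})=O\big(h^{\alpha+(2-\alpha)/4-2\xi}\big).$$
The bound on $D$ uses $\nu-\alpha>1$. So every exponent in $[1,\alpha+(2-\alpha)/4)$ is admissible. Finitely many repetitions reach any given exponent below $2$. ∎

### C.4 Proof of Lemma 4.7

**Lemma C.4 (Few near-ties).** *There is a constant $k$ such that w.h.p., for all $4\le j\le L$ and $x\in\mathcal X_0$, the set $\{z:g(x,z)\le20\theta_{j-1}\}$ is covered by $k$ balls of radius $h_{j-2}$.*

*Proof.* Fix $x$ and $j$. Put $H=h_{j-2}$ and $\epsilon=20\theta_{j-1}=20\rho^{\nu/2}H^\nu$. Split the $z$-cells of side $H$ into classes by the parities of their indices. For a cell $Q$, let $M_Q=\sup_{\mathcal Z\cap Q}f(x,\cdot)$. Take a bump $b_Q$ of width $O(H)$ that equals $1$ on $\{x\}\times Q$ and $0$ over the other cells of its class.

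Suppose cells $Q_1,\dots,Q_p$ of one class, listed in a fixed order, all have $M_Q$ within $\epsilon$ of the maximum. Shift $f$ by $3\epsilon\sum_st_sb_{Q_s}$, where $t_1=1$, the other $t_s$ lie in $\{1,\dots,J\}$, and $J=\lfloor\rho^{-\nu/4}\rfloor$. The norm is $O(\rho^{\nu/4})$.

After the shift, these cells are strictly the top $p$ of their class, and the differences between their suprema determine every $t_s$. The shifted events are therefore disjoint. By Lemma B.1, such cells exist with probability $O(J^{1-p})$. Choose $p$ large enough for a union bound over $x$, $j$ and the classes. ∎

Let $\mathcal G$ be the intersection of this event with $\mathcal E$, and fix $4\le j\le L$.

A rejection in Step 3 at level $j$ is a *near failure* if some level-$j$ cell within $h_{j-3}/2$ of $a$ was closed when the call began. Otherwise it is a *far failure*. Let $\Phi_j$ count the far failures.

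A call is *outer* if it is a call to Test$(j,\cdot)$, or a call to Test$(j-1,\cdot)$ made while extending a node list. Outer calls are issued only by the main loop or by levels above $j$. The *transcript* is the sequence of outer calls and their yes/no answers. Let $X_j$ count the distinct pairs (level, item) accepted in the transcript.

**Lemma C.5.** *For every deterministic integer $M\ge1$, $\ \mathbb E\big[\Phi_j\mathbf 1\{\mathcal G,\ X_j\le M\}\big]=O(M)$.*

*Proof.* Put $H=h_{j-2}$ and $\theta=\theta_{j-1}$. Let $(\chi_q)_{q\in\Lambda_H}$ be a partition of unity by translates of a smooth nonnegative bump, with $\chi_q$ supported in $B(q,H)$. For sets $S\subset\Lambda_H$ of bounded size, put $\psi_S=3\theta\sum_{q\in S}\chi_q$.

*Conditioning.* Condition on $F$, the constraints, all entries of levels at most $j-2$ (bought or not), and the noises of the higher levels. This fixes $A_0,\dots,A_{j-2}$, and hence all nodes and weights up to level $j$. The search is now a function of $f$.

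The conditional law of $f$ is a GP posterior, because the sampling locations of each level are determined by earlier levels. Its squared Cameron–Martin norm is $\|\psi\|_{\mathcal H}^2+\sum n_l\psi(a')^2/\sigma^2$. The sum runs over the conditioned entries of $f$, with $l$ and $a'$ their levels and locations. Only $\tilde O(1)$ of them lie in the support of $\psi_S$, and each has $n_l\le2H^{-2\nu}$. So $\psi_S$ has norm $\tilde O(\theta H^{-\nu})=\tilde O(\rho^{\nu/2})$.

Moreover, $\|\psi_S\|_*=o(1)$ and $\|\psi_S\|_\infty=o(H^\nu)$. Starting from $\mathcal E$, each shifted instance therefore satisfies the doubled bounds, and Test remains correct on it.

*Stability.* Define the *footprint* of an item as
$$\Gamma_f(i)=\{(x,z'):z'\in\mathcal Z_0,\ g(x,z')\le10\theta\}.$$
For $i\in A_{j-1}$, it contains $a$ and $\{x\}\times Z_{j-1}(i)$. We use the following fact.

> **(S)** Let $i\in A_l$ with $l\in\{j-1,j\}$. Change $f$ by at most $3\theta$, and not at all within distance $H$ of $\Gamma_f(i)$. If the doubled bounds hold before and after, then $i$ stays in $A_l$ with the same $Z_l(i)$.

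Indeed, the estimates on the footprint are unchanged. Off the footprint, $f(x,z')-f(a)\le-8\theta$ before the change and at most $-5\theta$ after it.

*Blocks.* Let $i$ be a far failure. Divide its footprint into clusters by linking points at distance at most $10H$. By Lemma C.4, every cluster has diameter $O(H)=o(h_{j-3})$. Call a cluster *violating* if it contains a point at which (T2) fails at level $j$.

The item passed Step 1 with all cells near $a$ open. So it passes (T1) and (T3), the cluster of $a$ is not violating, and some other cluster is. Let the *block* $S_i$ consist of the $q\in\Lambda_H$ within $2H$ of a violating cluster. It has bounded size.

Replace $f$ by $f-\psi_{S_i}$. This lowers the violating clusters by $3\theta$ and changes nothing within $H$ of the other clusters. Since $g(a)\le2\theta$, the lowered points now have $f(x,z')-f(a)\le-\theta$. So $i$ belongs to $A_j$ after the shift, and the transcript changes.

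Step 3 opens every cell within $h_{j-3}$ of a violating point of $i$. The violating points of a later far failure lie in cells still closed when its call begins. Different blocks are therefore at least $h_{j-3}/2$ apart.

Call a block *clean* if it is more than $10H$ from the footprint of every item accepted in the transcript. On $\mathcal G\cap\{X_j\le M\}$, these footprints are covered by $kM$ balls of radius $H$. So at most $kM$ blocks are not clean.

*Minimal sets.* In each clean block, choose an inclusion-minimal subset $S$ such that $f'=f-\psi_S$ changes the transcript. These sets are nonempty and distinct.

A cell opened above level $j$ lies within $2H$ of the footprint of an item already accepted at level $j$. The shift vanishes there. By (S), originally accepted items remain accepted, with the same competitor sets. Answers at levels at most $j-2$ are fixed by the conditioning. Hence the two runs issue the same outer calls until an answer differs, and the first difference turns a *no* into a *yes*, for some item $i'$.

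The item $i'$ occurs among the first $M+1$ distinct acceptances under $f'$. Since $g$ changes by at most $3\theta$, Lemma C.4 covers $\Gamma_{f'}(i')$ by $k$ balls of radius $H$.

Every $q\in S$ is within $2H$ of $\Gamma_{f'}(i')$. Otherwise (S), applied to $f'$, shows that $i'$ is also accepted under $f-\psi_{S\setminus\{q\}}$. That shift would change the transcript too, contrary to minimality.

*Counting.* Let $U_S$ be the event that $\mathcal G\cap\{X_j\le M\}$ holds and $S$ is one of the chosen sets. Let $U'_S$ be the event that one of the first $M+1$ distinct acceptances has a footprint that is covered by $k$ balls of radius $H$ and comes within $2H$ of every point of $S$.

We have shown that $U_S-\psi_S\subset U'_S$. In any instance, at most $(M+1)2^{O(k)}$ of the events $U'_S$ hold. Lemma B.1 gives $\sum_S\Pr(U_S)=O(M)$. Add the blocks that are not clean, and average over the conditioning. ∎

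**Main proof of Lemma 4.7.** Work on $\mathcal G$, with a feasible problem. The search examines only items up to $i^*$. The constants $c_0,c_2,c_3$ below do not depend on $L$.

Choose an integer $c_0\ge3$, with $(\nu-1)(c_0-1)>\nu/2$ if $\nu>1$. For $j>c_0$, Lemmas 4.2 and 4.4 and test (T3) place the examined points of $A_{j-1}$ in $\mathcal P_{h_{j-c_0}}$. Near failures at level $j$ are $h_{j-3}/2$-separated, because each opens all cells within $h_{j-3}$ of its point. By Lemma 4.6 with $\eta=1/L$, w.h.p. their number is at most
$$M_0=\rho^{-c_2}h_L^{-\kappa}.$$
For $j\le c_0$, separation alone gives this bound.

Let $O_j$ count the distinct items reaching Step 3 at level $j\ge4$. By Lemma C.4, each opens $O(\rho^{-3d})$ cells. So level $j$ finds at most $\rho^{-c_3}O_j$ nodes and buys at most that many entries. Levels $1$ to $3$ buy at most $\rho^{-c_3}$ entries in total.

We have $X_L\le1$. For $j<L$, an outer acceptance either sends an item to Step 3 at level $j+1$, or creates a node at a level $l$ with $l^-\in\{j-1,j\}$. There is one such $l$, and it satisfies $L-l+1\le(L-j+1)/2$. Hence
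$$X_j\le O_{j+1}+\rho^{-c_3}O_l,\qquad O_j\le X_j+\Phi_j+M_0.$$

Put $u=L-j+1$ and $B_u=M_0\,\rho^{-2u/L-c_3\log_2u}$. We show by induction on $u$ that $O_j\le B_u$ w.h.p. The first inequality and the induction hypothesis give $X_j\le2\rho^{2/L}B_u$; this also holds for $u=1$. Lemma C.5 and Markov's inequality then give $\Phi_j\le\rho^{1/L}B_u$, outside a further event of probability $O(\rho^{1/L})$. The second inequality yields $O_j\le B_u$.

Finally, $B_u\le M_0\rho^{-2-c_3\log_2L}$. Summing over the levels proves the lemma. ∎

### C.5 Proof of Theorem 4.8

In case (c), first choose $B$ so that $\Pr(\{z^*\in\operatorname{int}\mathcal Z\}\setminus\Omega_B)\le\delta/3$.

The failure probabilities of $\mathcal E$ and Lemma 4.7 are summable over epochs. Except with probability $\delta/3$, both therefore hold in every epoch after a deterministic one. The initial epochs have bounded total length, uniformly in the domain. Except with probability $\delta/3$, all functions are bounded by a constant depending on $\delta$, so these epochs contribute $O(1)$ regret.

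Consider a later epoch, and write $h=h_L$. A level-$j$ entry is bought while playing a node in $A_{j^-}$ no later than $i^*$. Since $j^-\ge2j-L-2$, Lemma 4.4 bounds its regret by
$$2n_j\theta_{j^-}=O(\rho^{-5\nu/2}h^{-\nu}).$$
The incumbent comes from the previous epoch and has regret $O(\theta_L)=O(\rho^{-\nu/2}h^\nu)$. It is played for $n_L$ rounds before each purchase. So at every moment, the average regret per round within the epoch is $O(\rho^{-5\nu/2}h^\nu)$.

By Lemma 4.7, the epoch lasts $O(\rho^{-c_1\log L}h^{-2\nu-\kappa})$ rounds. Put $\zeta=(c_1\log L+3\nu)/L$, and take $L$ large enough that $\zeta<\nu$. Summing over $h=2^{-L},2^{-2L},\dots$ gives
$$R_T=O\Big(1+\sum_h h^{\nu-\zeta}\min(T,h^{-2\nu-\kappa})\Big)=O\big(T^{(\nu+\kappa+\zeta)/(2\nu+\kappa)}\big).$$

If time $T$ falls in the epoch with scale $h$, then $T=O(h^{-2\nu-\kappa-\zeta})$ and $r(\hat a_T)=O(h^{\nu-\zeta})$. Both claims follow because $\zeta\to0$ as $L\to\infty$. Only the choice of $B$ depended on the domain. ∎

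### C.6 Proof of Proposition 4.9

Consider two instances whose function values differ by at most $\sigma/\sqrt T$. The laws of their $T$ observations have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. Suppose they disagree on which of two points is good. Then, averaged over the two instances, the bad point is played at least $T/2$ times with probability at least $1/4$.

*Part 1.* Let $\mathcal Z$ be a singleton. Choose $x_1,x_2$ so that $Y=F(x_1,z)-F(x_2,z)$ has variance $\sigma^2/T$. Given $|Y|$, the sum of the two values, and $f$, the sign of $Y$ is uniform. With probability above $0.29$, $|Y|\sqrt T/\sigma\in[1/2,1]$. Apply the observation above to the two signs.

*Part 2.* Let $\mathcal X$ be a singleton and $\mathcal Z=\{z_1,z_2\}$, and let the follower's constraint be $C_{\rm lo}\ge0$. Consider the instances whose six values lie in $[-2,2]$ and satisfy
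$$F(z_1)\ge F(z_2)+1,\quad f(z_2)\ge f(z_1)+1,\quad C_{\rm lo}(z_1)\ge1,\quad |C_{\rm lo}(z_2)|\le\frac{\sigma}{2\sqrt T}.$$
This set has volume of order $T^{-1/2}$, and the prior density is bounded below on it. If $C_{\rm lo}(z_2)>0$, playing $z_1$ has lower-level regret at least one. If $C_{\rm lo}(z_2)<0$, playing $z_2$ has upper-level regret at least one. Pair the instances by reversing this sign, apply the observation, and integrate. ∎
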